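\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{problem}{\bfseries Problem}

\newcommand{\x}{\bm{x}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\allowdisplaybreaks[4]

\title{\LARGE \bf Safety Verification via Hybrid Zonotopes:
A Representation-Independent Lower Bound for Variable Branching
in Dimension Three}
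\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid zonotope methods compute the reachable set of a neural feedback system first, and then test it against an unsafe set by mixed-integer programming. This paper bounds how much a better representation can help the second step. A three-dimensional linear system with one ReLU neuron is shown to have the following property. For every hybrid zonotope containing its $T$-step reachable set and every choice of $s$ branching variables, both fixed before the unsafe set is known, there is a line segment that the system never meets but for which any branch-and-bound proof needs $L$ leaves with $\log(2s)\log(2L)=\Omega(T)$. Thus $L\ge 2^{\Omega(T/\log T)}$ when $s$ is polynomial in $T$, while $2^T$ leaves suffice. The bound is unconditional. It allows any number of continuous generators and the exact convex hull at every node, but no cuts derived from the unsafe set. Dimension three is the threshold: for planar systems with convex polygonal initial and unsafe sets, polynomially many binary generators and leaves suffice if exponentially many continuous generators are allowed. The main tool is a tight lower bound on the communication complexity of half-plane membership with an NP oracle.
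\end{abstract}

\section{Introduction}\label{sec:intro}

A linear plant in feedback with a ReLU network has reachable sets that may consist of exponentially many convex pieces. A hybrid zonotope \cite{bird} stores all the pieces in one mixed-integer description. Zhang and Xu \cite{zx} computed such descriptions exactly, and reduced the avoidance of an unsafe set to one mixed-integer linear program (MILP) per time step. In their experiments this was faster than checking the pieces separately. Whether the enumeration of pieces is avoided in the worst case depends on the branch-and-bound tree of the MILP, and hence on the representation.

The representation has since been improved in two directions. The construction in \cite{zx} grows exponentially with the number of neurons, while those in \cite{ortiz,zzx} use one binary generator per neuron and time step. Tight convex relaxations, already a goal of \cite{zx}, can be obtained for any hybrid zonotope by adding exponentially many continuous generators and no binary ones \cite{glunt}. An unsafe half-space then requires no branching. It is natural to ask whether further improvements could make the trees small for other convex unsafe sets.

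Existing lower bounds do not answer this question. Exponential bounds on branch-and-bound trees, such as \cite{dt,ddm}, concern a given formulation, and a reformulation can shrink the tree for a linear objective to linear size \cite[Proposition 2]{ddms}. The bounds in \cite{cwz} hold for all small formulations, but they count integer variables and need growing dimension. In fixed dimension the question leads to a communication problem, in which one party holds a point, the other holds a half-plane, and they must decide membership. Its randomized complexity is linear in the number of input bits \cite{achs}; see also \cite{hhl}. Branch-and-bound, however, corresponds to protocols with an NP oracle, which randomized lower bounds do not cover. The standard method for such protocols \cite{iw} requires the absence of large monochromatic rectangles, and point--half-plane matrices always contain them \cite{alon}. Lifting \cite{gkpw} goes beyond that method, but it applies to functions composed with a gadget.

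This paper proves a lower bound that holds for all hybrid zonotope representations at once. There are three contributions: (i) Half-plane membership is shown to need linear communication even with an NP oracle, and even when the oracle can compare real numbers (Theorem~\ref{thm:comm}); (ii) For one fixed system in $\RR^3$ with a single neuron, every representation with $s$ branching variables, chosen before the unsafe set, is shown to need $L$ leaves with $\log(2s)\log(2L)=\Omega(T)$ for some unsafe segment, where $T$ is the horizon (Theorem~\ref{thm:lower}); (iii) For planar systems with convex polygonal initial and unsafe sets, a representation with polynomially many binary generators, exponentially many continuous generators and polynomial-size trees is constructed, so the dimension in (ii) cannot be lowered (Theorem~\ref{thm:planar}).

The proof of (i) borrows two tools from the work of Cohen, Pohoata and Zakharov on incidences \cite{cpz}. They are rescaling into an extremal phase-space box, and the high-low inequality, which goes back to Roth and to Guth, Solomon and Wang \cite{gsw}. Restoring regularity after each query follows the pattern of lifting proofs such as \cite{gkpw}. The new step is a potential that loses only a polynomial factor per query (Lemma~\ref{lem:round}). All the estimates needed are proved below.

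\section{Preliminaries \& Problem Statement}\label{sec:pre}

Logarithms have base $2$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Segments and points count as convex polygons.

\subsection{Hybrid Zonotopes and Verification Trees}

\begin{definition}\label{def:hz}
\cite{bird} A \emph{hybrid zonotope} with $n_g$ continuous and $n_b$ binary generators is a set $\Zc_h=\mathbf c+\mathbf G\Fc\subset\RR^n$, where $\mathbf G=[\mathbf G^c\ \mathbf G^b]$ and the \emph{factor set} $\Fc$ consists of all
$\bxi=(\bxi^c,\bxi^b)\in[-1,1]^{n_g}\times\{-1,1\}^{n_b}$
with $\mathbf A^c\bxi^c+\mathbf A^b\bxi^b=\mathbf b$. Its \emph{convex relaxation} is obtained by allowing $\bxi^b\in[-1,1]^{n_b}$.
\end{definition}

\begin{definition}\label{def:tree}
Let $\beta_1,\dots,\beta_s:\Fc\to\RR$, $s\ge1$, be arbitrary functions, called \emph{branching variables}. A \emph{verification tree} for a set $\Oc\subset\RR^n$ is a finite rooted binary tree in which each node $v$ carries a set
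\[
\Fc_v=\{\bxi\in\Fc \mid \beta_j(\bxi)\in J_{v,j},\ j=1,\dots,s\},
\]
where the $J_{v,j}$ are intervals, such that:
\begin{enumerate}
\item the root carries $\Fc$;
\item the set of an internal node is covered by the sets of its children;
\item $conv(\mathbf c+\mathbf G\Fc_v)\cap\Oc=\emptyset$ for every leaf $v$.
\end{enumerate}
\end{definition}

Consider branch-and-bound applied to the MILP of \cite[Proposition 1]{zx} with a convex unsafe set $\Oc$. A node fixes some binary factors, and it is closed when the remaining convex relaxation misses $\Oc$. That relaxation contains the convex hull in condition 3). A successful run therefore yields a verification tree whose branching variables are the $n_b$ binary factors, whatever the branching rule.

Definition~\ref{def:tree} also allows splitting continuous factors or state coordinates at arbitrary thresholds, and adding any cuts valid for $\Fc_v$. It does not cover cuts or learned clauses derived with the help of $\Oc$.

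\subsection{Problem Statement}

Consider the neural feedback system
\begin{equation}\label{eq:sys}
\x(t+1)=\bm f_{cl}(\x(t))\triangleq A_d\x(t)+B_d\pi(\x(t)),
\end{equation}
where $\x(t)\in\RR^n$ and $\pi$ is a feedforward network with $N$ ReLU neurons and an affine output layer. The reachable set at time $t$ from an initial set $\Xc_0$ is $\Rc_t=\bm f_{cl}^{\,t}(\Xc_0)$. As in \cite{zx}, it is computed without reference to the unsafe set.

\begin{problem}\label{prob}
Given \eqref{eq:sys}, a convex polytope $\Xc_0$ and a horizon $T$, find a hybrid zonotope $\Zc_h\supseteq\Rc_T$ and a small set of branching variables such that every convex polytope $\Oc$ that has few vertices and is disjoint from $\Rc_T$ has a small verification tree.
\end{problem}

The tree may depend on $\Oc$, but $\Zc_h$ and the branching variables may not.

\section{Comparison Queries for Points and Lines}\label{sec:comm}

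This section proves the communication bound. Write $p=(x,y)$ for a point and $\ell=(a,b)$ for the line of slope $a$ and intercept $b$. Let
\begin{gather*}
\Delta(p,\ell)=y-ax-b,\\
U=[0,1]^2,\qquad V=[0,1]\times[-1,1].
\end{gather*}
All sets and functions in this section are Borel, all squares are axis-parallel, and $|S|$ is the Lebesgue measure of a set $S$.

\begin{definition}\label{def:protocol}
A \emph{query of size $s$} asks whether
\begin{equation}\label{eq:query}
\varphi_j(p)\le\psi_j(\ell)\quad\text{for all }j=1,\dots,s,
\end{equation}
where $\varphi_j$ and $\psi_j$ are real-valued functions. It costs $\log(2s)$. A \emph{$\delta$-protocol} is a finite decision tree of queries on $U\times V$ such that, for each leaf, either all inputs reaching it satisfy $\Delta\ge-\delta$, or all of them satisfy $\Delta\le\delta$. Its \emph{cost} is the largest total cost of a root-to-leaf path.
\end{definition}

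\subsection{A Scale-Covariant Potential}

A \emph{flag} $(x,y,a)$ consists of the point $(x,y)$ and the line $(a,y-ax)$ through it. For a set $P$ of points and a set $\Lambda$ of lines, let
\[
X(P,\Lambda)=\{(x,y,a)\mid (x,y)\in P,\ (a,y-ax)\in\Lambda\}.
\]
Volumes of sets of flags are the same in the coordinates $(x,y,a)$ and $(x,a,b)$. A \emph{box of type $(u,w)$}, where $u,w>0$, is a set $W$ of flags given by
\begin{gather*}
0\le x-x_0\le u,\qquad 0\le a-a_0\le w,\\
0\le y-y_0-a_0(x-x_0)\le uw.
\end{gather*}
Its \emph{height} is $h(W)=uw$, and its volume is $h(W)^2$. The unit box is $W_0=[0,1]^3=X(U,V)$. For bounded $P$ and $\Lambda$, define the \emph{score} and the \emph{potential} by
\begin{align*}
\sigma(P,\Lambda,W)&=\frac{|X(P,\Lambda)\cap W|}{h(W)^{6/5}\,(|P||\Lambda|)^{1/4}},\\
\Phi(P,\Lambda)&=\sup_{P'\subseteq P,\ \Lambda'\subseteq\Lambda,\ W}\sigma(P',\Lambda',W),
\end{align*}
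where the score is $0$ if $|P||\Lambda|=0$.

The \emph{rescaling} of a box $W$ is the change of coordinates
\begin{align*}
x&=x_0+ux', & y&=y_0+a_0ux'+uwy',\\
a&=a_0+wa', & b&=y_0-a_0x_0-wx_0a'+uwb'.
\end{align*}
It acts separately on points and lines, preserves incidence, and identifies $W$ with $W_0$. Boxes of type $(u_1,w_1)$ in the new coordinates are exactly the boxes of type $(uu_1,ww_1)$ in the old ones. The Jacobians for points, lines and flags are $u^2w$, $uw^2$ and $(uw)^2$. Hence a rescaling multiplies all scores and potentials by one common factor.

\begin{lemma}\label{lem:basic}
Let $P\subseteq U$ and $\Lambda\subseteq V$. Then $\Phi(P,\Lambda)\le1$, and $\Phi(U,V)\ge2^{-1/4}$. If $\Delta\ge-\delta$ on $P\times\Lambda$, or $\Delta\le\delta$ on $P\times\Lambda$, then $\Phi(P,\Lambda)\le\delta^{1/20}$.
\end{lemma}

\begin{proof}
The lower bound is $\sigma(U,V,W_0)$. Take $P'\subseteq P$, $\Lambda'\subseteq\Lambda$ and a box $W$ of type $(u,w)$ and height $h$. Put $v=|X(P',\Lambda')\cap W|$. Since $v\le w|P'|$ and $v\le u|\Lambda'|$, we have $v^{1/2}\le(h|P'||\Lambda'|)^{1/4}$, so
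\begin{equation}\label{eq:score}
\sigma(P',\Lambda',W)\le v^{1/2}h^{-19/20}.
\end{equation}
This is at most $1$ because $v\le\min\{h^2,1\}$.

Let $(p,\ell)$ and $(p',\ell')$ be flags of $X(P,\Lambda)$ with the same slope and with intercepts $b$ and $b'$. Then $\Delta(p,\ell')=b-b'=-\Delta(p',\ell)$, so either one-sided hypothesis gives $|b-b'|\le\delta$. Integrating over $x$ and $a$ gives $v\le h\delta$. Thus $v\le(h^2)^{9/10}(h\delta)^{1/10}$, and \eqref{eq:score} is at most $\delta^{1/20}$.
\end{proof}

\subsection{Smoothing and Regularization}

For a nonnegative function or a measure $f$ on the plane, let $f[r]$ be the supremum of its mass over squares of side $r$. The next lemma compares exact incidences with approximate ones. It is a form of the high-low inequality \cite[Theorem 1.7]{cpz}.

\begin{lemma}\label{lem:smooth}
Let $f,g\ge0$ be bounded and vanish outside $U$ and $V$, respectively. Suppose that $f[r],g[r]\le Kr^{19/10}$ for $0<r\le1$. Then, for $0<\tau\le1$,
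\begin{multline*}
\Big|\int f(x,y)g(a,y-ax)\,dx\,dy\,da\\
-\frac1{2\tau}\iint_{|\Delta|\le\tau}f(p)g(\ell)\,dp\,d\ell\,\Big|
\le CD\tau^{2/5},
\end{multline*}
where $D=K(\|f\|_1\|g\|_1)^{1/2}$.
\end{lemma}

\begin{proof}
Let $H(t)=\int f(x,y)g(a,y-ax-t)\,dx\,dy\,da$. This is the density of $\Delta$ under $f(p)g(\ell)\,dp\,d\ell$. It has compact support, and it is continuous because translation is continuous in $L^1$. It suffices to prove that $|H(t)-H(0)|\le CD|t|^{2/5}$ for $|t|\le1$.

Use the Fourier transform $\hat H(\omega)=\int H(t)e^{-2\pi i\omega t}dt$. Let $\chi$ equal $1$ on $[0,1]$, vanish outside $[-1,2]$, and interpolate linearly in between. Then $\hat H(\omega)=\int k_\omega(a)g_\omega(a)\,da$, where
\[
k_\omega(a)=\chi(a)\hat f(-\omega a,\omega),\quad
g_\omega(a)=\int g(a,b)e^{2\pi i\omega b}db.
\]
Let $R\ge1$ and $R\le|\omega|\le2R$. Plancherel's identity and the Cauchy--Schwarz inequality give
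\[
|\hat H(\omega)|^2\le
\Big(\|k_\omega\|_2^2+\frac{\|k_\omega'\|_2^2}{(2\pi R)^2}\Big)
\int\frac{|\hat g(\zeta,-\omega)|^2}{1+\zeta^2/R^2}\,d\zeta .
\]
The derivative of $\hat f(-\omega a,\omega)$ in $a$ is $2\pi i\omega\hat f_1(-\omega a,\omega)$, where $f_1=xf$. After substituting $\zeta=-\omega a$, the first factor is therefore at most
\[
\frac CR\int_{|\zeta|\le4R}\big(|\hat f(\zeta,\omega)|^2+|\hat f_1(\zeta,\omega)|^2\big)\,d\zeta .
\]
Define
\begin{align*}
E(f)&=\iint\frac{|\hat f(\zeta,\omega)|^2\,d\zeta\,d\omega}{(1+\zeta^2/R^2)(1+\omega^2/R^2)}\\
&=\pi^2R^2\iint f(p)f(p')e^{-2\pi R\|p-p'\|_1}dp\,dp'.
\end{align*}
Summing over a grid of squares of side $1/R$ around $p$ gives
\[
E(f)\le CR^2f[1/R]\,\|f\|_1\le CKR^{1/10}\|f\|_1,
\]
and likewise for $g$. Also $E(f_1)\le E(f)$, since $0\le f_1\le f$. By Cauchy--Schwarz in $\omega$,
\[
\int_{R\le|\omega|\le2R}|\hat H|\le C\Big(\frac{E(f)E(g)}R\Big)^{1/2}\le CDR^{-2/5}.
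\]
For $|\omega|\le1$ we use $|\hat H|\le\|f\|_1\|g\|_1\le\sqrt2D$, which follows from $\|f\|_1\le K$ and $\|g\|_1\le2K$. Thus $\hat H$ is integrable, and Fourier inversion bounds $|H(t)-H(0)|$ by
\[
CD\Big(|t|+\sum_{R=1,2,4,\dots}R^{-2/5}\min\{1,R|t|\}\Big)\le CD|t|^{2/5}.
\]
This proves the lemma.
\end{proof}

A nearly maximal score forces the hypothesis of Lemma~\ref{lem:smooth}.

\begin{lemma}\label{lem:reg}
Suppose that $0<\Phi(P,\Lambda)<\infty$. After a rescaling, there are $P_1\subseteq P\cap U$ and $\Lambda_1\subseteq\Lambda\cap V$ with
\begin{equation}\label{eq:nearmax}
\sigma(P_1,\Lambda_1,W_0)\ge\Phi(P,\Lambda)/4
\end{equation}
and with the following properties. Here $I=|X(P_1,\Lambda_1)|$, and $\mu,\nu$ are the uniform probability measures on $P_1,\Lambda_1$.
\begin{enumerate}
\item[(a)] For all $P'\subseteq P_1$, $\Lambda'\subseteq\Lambda_1$ and boxes $W$,
\[
|X(P',\Lambda')\cap W|\le4I\,h(W)^{6/5}\big(\mu(P')\nu(\Lambda')\big)^{1/4}.
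\]
\item[(b)] $\mu[r],\nu[r]\le Cr^{19/10}$ for $0<r\le1$.
\item[(c)] For squares $Q\subseteq U$ and $Q'\subseteq V$ of side $\rho$,
\[
|X(P_1\cap Q,\Lambda_1\cap Q')|\le CI\rho^{14/5}.
\]
\item[(d)] $I\le C|P_1||\Lambda_1|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $P_0\subseteq P$, $\Lambda_0\subseteq\Lambda$ and a box whose score is at least $\Phi(P,\Lambda)/2$, and rescale that box to $W_0$. Intersecting $P_0$ with $U$ and $\Lambda_0$ with $V$ loses no flag of $W_0$ and cannot lower the score. We may thus assume $P_0\subseteq U$ and $\Lambda_0\subseteq V$. Put $I_0=|X(P_0,\Lambda_0)|$.

The \emph{degree} of a point is the measure of the set of slopes $a$ of the current flags at that point. The degree of a line is the measure of the set of abscissas $x$ of the current flags on it. In rounds $1,2,\dots$, delete all points of degree below $I_0/(4|P_0|)$ and all lines of degree below $I_0/(4|\Lambda_0|)$. Let $P_1$ and $\Lambda_1$ consist of those never deleted. By continuity of measure, their degrees in $X(P_1,\Lambda_1)$ are at least these thresholds.

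The deleted flags have total volume at most $I_0/4+I_0/4$, so $I\ge I_0/2$. This proves \eqref{eq:nearmax}, and (a) follows from the definition of $\Phi$. Since $\sigma(P_1,\Lambda_1,W_0)\le2\sigma(P_0,\Lambda_0,W_0)$, we also have $|P_1||\Lambda_1|\ge4^{-4}|P_0||\Lambda_0|$. Hence $|P_1|\ge4^{-4}|P_0|$ and $|\Lambda_1|\ge4^{-4}|\Lambda_0|$. The degree bounds now give, for $P'\subseteq P_1$ and $\Lambda'\subseteq\Lambda_1$,
\begin{equation}\label{eq:degree}
\begin{aligned}
|X(P',\Lambda_1)|&\ge cI\mu(P'),\\
|X(P_1,\Lambda')|&\ge cI\nu(\Lambda').
\end{aligned}
\end{equation}

To prove (b), consider first the flags of $W_0$ whose point lies in a square of side $r$ with lower left corner $(x_0,y_0)$. They lie in a box of type $(r,1)$. Their lines satisfy $|b-y_0+ax_0|\le r$, so they are covered by $C/r$ squares of side $r$. Next consider the flags of $W_0$ whose line lies in a square of side $r$ with lower left corner $(a_0,b_0)$. They satisfy $0\le y-b_0-a_0x\le2r$. So they lie in a box of type $(1,2r)$, and their points are covered by $C/r$ squares of side $r$. Combining (a) with \eqref{eq:degree} in both cases, the number $M=\max\{\mu[r],\nu[r]\}$ satisfies
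\[
M\le Cr^{6/5}(M^2/r)^{1/4}=Cr^{19/20}M^{1/2}.
\]
This is (b).

The flags in (c) have $x$, $y$ and $a$ in subintervals of $[0,1]$ of length $\rho$. They are covered by $C/\rho$ boxes of type $(\rho,\rho)$ with $x_0,a_0\in[0,1]$. Within one such box, $x$ and $a$ range over intervals of length $\rho$, and
\[
|y-y_0-a_0(x-x_0)|\le\rho^2,\qquad |b-y_0+ax_0|\le\rho^2.
\]
Its points, and also its lines, are therefore covered by $C/\rho$ squares of side $\rho^2$. By (b), they have $\mu$- and $\nu$-measure at most $C\rho^{14/5}$. By (a), the box contributes at most $CI\rho^{12/5}\rho^{7/5}$. Summing over the boxes proves (c).

Finally, (d) is Lemma~\ref{lem:smooth} with $\tau=1$, applied to the densities of $\mu$ and $\nu$.
\end{proof}

\subsection{The Cost of a Protocol}

The following lemma is the central step.

\begin{lemma}\label{lem:round}
Let $P\subseteq U$ and $\Lambda\subseteq V$ satisfy $\Phi(P,\Lambda)>0$. For every query of size $s$, there are $P'\subseteq P$ and $\Lambda'\subseteq\Lambda$ such that the answer is constant on $P'\times\Lambda'$ and
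\[
\Phi(P',\Lambda')\ge(2s)^{-C}\,\Phi(P,\Lambda).
\]
\end{lemma}

\begin{proof}
The conclusion and the form of \eqref{eq:query} are invariant under rescaling, so we work in the coordinates and notation of Lemma~\ref{lem:reg}. Put
\[
m=\lceil C_1\log(2s)\rceil,\quad \rho=2^{-m},\quad \theta=2^{-17}\rho^2/s,
\]
where the absolute constant $C_1\ge2$ is chosen below. By \eqref{eq:nearmax}, it suffices to find $P'\subseteq P_1$ and $\Lambda'\subseteq\Lambda_1$ with a constant answer and
\begin{equation}\label{eq:goal}
|X(P',\Lambda')|\ge c\rho^4I.
\end{equation}

Partition $U$ into $\rho^{-2}$ squares $Q$ and $V$ into $2\rho^{-2}$ squares $Q'$, all of side $\rho$. Discard the squares with $\mu(Q)\le\theta$ or $\nu(Q')\le\theta$. For each remaining square and each $j$, choose quantiles $t_j(Q)$ and $t_j'(Q')$ such that
\begin{align*}
\mu(Q\cap\{\varphi_j>t_j\})&\le\theta\le\mu(Q\cap\{\varphi_j\ge t_j\}),\\
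\nu(Q'\cap\{\psi_j<t_j'\})&\le\theta\le\nu(Q'\cap\{\psi_j\le t_j'\}).
\end{align*}
Let $P_2$ consist of the points of $P_1$ that lie in a remaining square $Q$ and satisfy $\varphi_j\le t_j(Q)$ for all $j$. Define $\Lambda_2$ in the same way using $\psi_j\ge t_j'(Q')$. Each square loses measure at most $s\theta$, so $\mu(P_1\setminus P_2)$ and $\nu(\Lambda_1\setminus\Lambda_2)$ are at most $2^{-16}$. By Lemma~\ref{lem:reg}(a) with $W=W_0$, each of the two removals loses flags of volume at most $I/4$. Hence $|X(P_2,\Lambda_2)|\ge I/2$.

Give a pair $(Q,Q')$ of remaining squares the weight $|X(P_2\cap Q,\Lambda_2\cap Q')|$. Call it \emph{$j$-bad} if $t_j(Q)>t_j'(Q')$, and \emph{good} if it is not $j$-bad for any $j$.

\emph{Case 1: the good pairs have total weight at least $I/4$.} There are at most $2\rho^{-4}$ pairs, so some good pair has weight at least $\rho^4I/8$. On $(P_2\cap Q)\times(\Lambda_2\cap Q')$ we have $\varphi_j\le t_j(Q)\le t_j'(Q')\le\psi_j$ for all $j$. The answer there is ``yes'', and \eqref{eq:goal} holds.

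\emph{Case 2: otherwise.} For some $j$, the $j$-bad pairs have total weight at least $I/(4s)$. By Lemma~\ref{lem:reg}(c), at least $c\rho^{-14/5}/s$ of them contain a flag. On each such pair $|\Delta|\le4\rho$. Put
\begin{align*}
P_Q&=P_1\cap Q\cap\{\varphi_j\ge t_j(Q)\},\\
\Lambda_{Q'}&=\Lambda_1\cap Q'\cap\{\psi_j\le t_j'(Q')\},
\end{align*}
and let $S$ be the union of $P_Q\times\Lambda_{Q'}$ over all $j$-bad pairs. The answer is ``no'' throughout $S$. Each of these disjoint products has measure at least $\theta^2$, so
\begin{equation}\label{eq:coarse}
(\mu\times\nu)(S\cap\{|\Delta|\le4\rho\})\ge c\rho^{6/5}s^{-3}.
\end{equation}

We regroup $S$ into products for which the errors in Lemma~\ref{lem:smooth} have a small sum. Rank the at most $3\rho^{-2}$ numbers $t_j(Q)$ and $t_j'(Q')$ in increasing order, giving equal numbers equal ranks, and write the ranks with $2m+2$ binary digits. For a binary string $z$ of length at most $2m+1$, let $P_z$ be the union of the $P_Q$ whose rank starts with $z1$. Let $\Lambda_z$ be the union of the $\Lambda_{Q'}$ whose rank starts with $z0$. Considering the first digit at which two ranks differ shows that $S$ is the disjoint union of the products $P_z\times\Lambda_z$. There are fewer than $4\rho^{-2}$ of them.

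For strings of one length, the sets $P_z$ are disjoint, and so are the sets $\Lambda_z$. By Cauchy--Schwarz,
\[
\sum_z\big(\mu(P_z)\nu(\Lambda_z)\big)^{1/2}\le2m+2.
\]
Apply Lemma~\ref{lem:smooth} with $\tau=4\rho$ to $f=1_{P_z}/|P_1|$ and $g=1_{\Lambda_z}/|\Lambda_1|$. Its hypothesis holds with an absolute $K$ by Lemma~\ref{lem:reg}(b). Summing over $z$ and using \eqref{eq:coarse} gives
\[
\sum_z\frac{|X(P_z,\Lambda_z)|}{|P_1||\Lambda_1|}\ge c\rho^{1/5}s^{-3}-Cm\rho^{2/5},
\]
where $c$ and $C$ do not depend on $C_1$. Choose $C_1$ so large that $c2^{m/5}s^{-3}\ge Cm+1$ for every $s\ge1$. The sum is then at least $\rho^{2/5}$. By Lemma~\ref{lem:reg}(d), some $z$ satisfies
\[
|X(P_z,\Lambda_z)|\ge\tfrac14\rho^{12/5}|P_1||\Lambda_1|\ge c\rho^4I,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{theorem}\label{thm:comm}
For every $\delta>0$, every $\delta$-protocol has cost at least $c(\log(1/\delta)-5)$.
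\end{theorem}

\begin{proof}
Let $\Gamma$ be the cost. Start with $U\times V$, apply Lemma~\ref{lem:round} to the query at the root, follow the constant answer, and repeat. This yields a product $P\times\Lambda$ whose inputs all reach the same leaf. By Lemma~\ref{lem:basic},
\[
2^{-1/4}\,2^{-C\Gamma}\le\Phi(P,\Lambda)\le\delta^{1/20}.
\]
Taking logarithms proves the claim.
\end{proof}

In a $\PNP$ communication protocol, the parties may send a bit at unit cost. They may also ask, at cost $\log(2s)$, whether their input lies in a given union of $s$ products of sets.

\begin{corollary}\label{cor:pnp}
Deciding whether $y\ge ax+b$, where $(x,y)\in U$ and $(a,b)\in V$ have coordinates in $2^{-d}\ZZ$, has $\PNP$ communication complexity $\Theta(d)$.
\end{corollary}

\begin{proof}
Sending the point costs $O(d)$. Conversely, sending a bit is a query of size $1$. Non-membership in $\bigcup_{j=1}^sP_j\times\Lambda_j$ is the query \eqref{eq:query} with $\varphi_j=1_{P_j}$ and $\psi_j=1-1_{\Lambda_j}$. Rounding real inputs to the grid thus turns any $\PNP$ protocol into a $2^{2-d}$-protocol, and Theorem~\ref{thm:comm} applies.
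\end{proof}

\section{Lower Bound in Dimension Three}\label{sec:lower}

This section gives a negative answer to Problem~\ref{prob} for the following system.

\begin{example}\label{ex}
Let $\Xc_0=\{0\}\times\{0\}\times[-1,1]$, let $\pi(\x)=2-6\,ReLU(x_3)$, and let
\[
A_d=\mat{0&1&0\\ 3/4&0&1\\ 0&0&3},\qquad B_d=\mat{0\\0\\1}.
\]
The closed-loop map is
\[
\bm f_{cl}(x_1,x_2,x_3)=\big(x_2,\ \tfrac34x_1+x_3,\ 2-3|x_3|\big).
\]
\end{example}

Here an expanding map drives a weak contraction, as in a fat solenoid \cite{tsujii}. The set $\Rc_T$ is a polygonal curve, and it crosses the plane $x_3=0$ in a fine net.

\begin{lemma}\label{lem:net}
In Example~\ref{ex}, let $\mathcal S_T=\{p\in\RR^2\mid(p,0)\in\Rc_T\}$ for $T\ge0$. Then $\mathcal S_T$ is a finite subset of $\ZZ[1/6]^2$. Every point of $U$ is within $\infty$-norm distance $\eta=\frac43(\frac34)^{\lfloor T/2\rfloor}$ of $\mathcal S_T$.
\end{lemma}

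\begin{proof}
Every trajectory satisfies $x_3(t)=\pm(2-x_3(t+1))/3$. If $x_3(T)=0$, there are at most $2^T$ choices for $x_3(0),\dots,x_3(T)$, all with entries in $\ZZ[1/6]$. Since $x_1(0)=x_2(0)=0$, the first claim follows.

Every $\bm y$ in $\mathcal K=[-\frac43,\frac43]^2\times[-1,1]$ has a preimage in $\mathcal K$. Indeed, take $x_3=\pm(2-y_3)/3$ with $x_3y_2\ge0$, and set $x_2=y_1$ and $x_1=\frac43(y_2-x_3)$. Then $\frac13\le|x_3|\le1$, so $|y_2-x_3|\le1$.

Hence, for $p\in U$, we have $(p,0)=\bm f_{cl}^{\,T}(\bm q)$ for some $\bm q\in\mathcal K$. Compare this trajectory with the one from $(0,0,q_3)\in\Xc_0$. Their third coordinates agree. The difference of their first two coordinates evolves by $(d_1,d_2)\mapsto(d_2,\frac34d_1)$, so its norm at time $T$ is at most $\eta$.
\end{proof}

For $a\in2^{-T}\ZZ\cap[0,1]$ and $b\in2^{-T}(\ZZ+\frac15)\cap[-2,2]$, define the unsafe segment
\begin{equation}\label{eq:obstacle}
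\Oc_{a,b}=\{(x,\ ax+b,\ 0)\mid -2\le x\le3\}.
\end{equation}
It is a zonotope with one generator, described by $O(T)$ bits.

\begin{theorem}\label{thm:lower}
Consider Example~\ref{ex} and a horizon $T\ge1$. Every segment \eqref{eq:obstacle} is disjoint from $\Rc_t$ for all $t\ge0$. Let $\Zc_h\supseteq\Rc_T$ be any hybrid zonotope, with any $s$ branching variables. If every segment \eqref{eq:obstacle} has a verification tree with at most $L$ leaves, then
\begin{equation}\label{eq:tradeoff}
\log(2s)\,\log(2L)\ge cT.
\end{equation}
\end{theorem}

\begin{proof}
For $(x,y)\in\mathcal S_t$ we have $y-ax\in\ZZ[1/6]$, whereas $b\notin\ZZ[1/6]$. This proves the disjointness.

We turn the trees into a protocol by the balanced search familiar from tree-like proof systems \cite{ipu}. Round $p\in U$ to a nearest point $\hat p\in\mathcal S_T$ in the $\infty$-norm, and round $\ell\in V$ to a nearest parameter pair $\hat\ell$ of \eqref{eq:obstacle}. Break ties in a fixed order. Both roundings are Borel, take finitely many values, and move each coordinate by at most $\eta$. Therefore
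\begin{equation}\label{eq:round}
|\Delta(p,\ell)-\Delta(\hat p,\hat\ell)|\le4\eta.
\end{equation}
For each $\hat p$, fix $\bxi(\hat p)\in\Fc$ with $\mathbf c+\mathbf G\bxi(\hat p)=(\hat p,0)$. For each $\hat\ell$, fix a verification tree for $\Oc_{\hat\ell}$ with at most $L$ leaves.

The protocol searches the tree of $\hat\ell$ for a leaf whose set contains $\bxi=\bxi(\hat p)$. It maintains a current node, whose set contains $\bxi$, and some rejected nodes, whose sets do not. Initially the current node is the root and no node is rejected. A \emph{candidate} is a leaf that can be reached from the current node by descending through nodes that are not rejected. By condition 2) of Definition~\ref{def:tree}, the set of some candidate contains $\bxi$.

Suppose that there are $k\ge2$ candidates. Descend from the current node, always to a child with the most candidates, until reaching a node $v$ whose subtree has at most $2k/3$ of them. This subtree has more than $k/3$ candidates. Ask whether $\bxi\in\Fc_v$. If so, make $v$ the current node, and otherwise reject $v$. In both cases at most $2k/3$ candidates remain. One candidate is left after at most $q=\lceil\log_{3/2}L\rceil$ questions.

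The node $v$ depends only on $\hat\ell$ and the earlier answers. Only finitely many vectors $\bxi(\hat p)$ occur, so each condition $\beta_j(\bxi(\hat p))\in J_{v,j}$ can be written as two non-strict comparisons with finite thresholds. Each question is thus a query of size $2s$.

Let $v$ now be the final leaf. All rounded points $\hat p$ with $\bxi(\hat p)\in\Fc_v$ lie strictly on the same side of $\hat\ell$. Otherwise, since their abscissas lie in $[-2,3]$, the convex hull of the points $(\hat p,0)$ would meet $\Oc_{\hat\ell}$, contrary to condition 3). This side is determined by $\hat\ell$ and the answers, so one more query of size $1$ announces it. By \eqref{eq:round}, we have a $4\eta$-protocol of cost at most
\[
q\log(4s)+1\le5\log(2s)\log(2L).
\]
Since $\log(1/\eta)\ge cT-C$, Theorem~\ref{thm:comm} gives \eqref{eq:tradeoff} for large $T$. The left side of \eqref{eq:tradeoff} is always at least $1$, so decreasing $c$ covers the remaining $T$.
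\end{proof}

\begin{remark}\label{rem:tight}
With one binary generator per neuron and time step \cite{ortiz,zzx}, Example~\ref{ex} has an exact representation with $n_b\le T$, and full enumeration uses at most $2^T$ leaves. By Theorem~\ref{thm:lower}, no representation with polynomially many branching variables improves this beyond $2^{\Omega(T/\log T)}$. Conversely, trees of polynomial size require $s\ge2^{\Omega(T/\log T)}$. When branching is on binary factors, $s=n_b$, and these bounds hold for any number of continuous generators and constraints.
\end{remark}

\begin{remark}\label{rem:robust}
Theorem~\ref{thm:lower} permits over-approximations, so it covers order reduction as in \cite[Section IV]{zx}. For each $T$, compactness also allows $\Xc_0$ and the finitely many segments to be thickened slightly into full-dimensional zonotopes, with safety preserved up to time $T$. The lower bound is inherited by the larger sets. Finally, $(A_d,B_d)$ is controllable. A linear change of coordinates and a linear feedback, which takes two more neurons, therefore transfer the theorem to the triple integrator.
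\end{remark}

\begin{remark}\label{rem:scope}
The requirement that the branching variables precede the unsafe set cannot be dropped. Once $\Oc_{a,b}$ is known, the variables $x_3$ and $x_2-ax_1$ give a tree with four leaves: $x_3>0$, $x_3<0$, and the two sides of the line within $x_3=0$. Note also that the hard segments pass exponentially close to $\Rc_T$. The theorem makes no claim about a fixed safety margin.
\end{remark}

\section{Small Trees in Dimension Two}\label{sec:planar}

In Example~\ref{ex}, the points of $\mathcal S_T$ are joined through the third dimension, which leaves room for lines to pass between them. For a planar system, connectedness of the reachable set gives a positive answer to Problem~\ref{prob}. The construction combines vertical decomposition and segment trees \cite{deberg} with an embedding formulation \cite{vielma}.

\begin{theorem}\label{thm:planar}
Let $n=2$, let $\Xc_0$ be a convex polygon with $k_0$ vertices, and put $\kappa=NT+\log(2k_0)$. Then $\Rc_T$ has an exact hybrid zonotope representation with $O(\kappa^2)$ binary generators and $2^{O(\kappa)}$ continuous generators that has the following property. Every convex polygon $\Oc$ with $k$ vertices and $\Oc\cap\Rc_T=\emptyset$ has a verification tree with $O(k\kappa^2)$ leaves. Each internal node branches on one binary factor, and each leaf is closed by the convex relaxation.
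\end{theorem}

\begin{proof}
\emph{Cells.} An activation pattern over $T$ steps cuts $\Xc_0$ by at most $NT$ closed half-planes, and $\bm f_{cl}^{\,T}$ is affine on the resulting set. So $\Rc_T$ is a union of at most $2^{NT}$ convex polygons, each with at most $k_0+NT$ vertices. It is connected because $\bm f_{cl}$ is continuous.

Let $e_1<\dots<e_M$ be the abscissas of all vertices of these polygons and of all isolated intersections of two edges. Call $\{e_1\},[e_1,e_2],\{e_2\},\dots,\{e_M\}$ the \emph{atoms}. The \emph{cells} of $\{e_i\}$ are the components of $\Rc_T\cap(\{e_i\}\times\RR)$. The cells of $[e_i,e_{i+1}]$ are the closures of the components of $\Rc_T\cap((e_i,e_{i+1})\times\RR)$. Each cell is the region between the graphs of two affine functions over its whole atom, and the cells of one atom are ordered vertically. The union of all cells is $\Rc_T$. Choose a positive integer $d=O(\kappa)$ such that there are at most $2^d$ cells and at most $2^d$ atoms.

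\emph{Labels.} Number the atoms from left to right with $d$ bits. A \emph{block} is the set of atoms whose numbers have a given prefix. The union of a nonempty block is a closed interval $J$, and its \emph{strip} is $J\times\RR$. The part of $\Rc_T$ in this strip is a union of cells, so it has at most $2^d$ components.

Every such component meets one of the vertical lines bounding the strip. Otherwise it would be open and closed in $\Rc_T$, hence equal to $\Rc_T$, although $\Rc_T$ meets these lines. Choose such a point in each component as its \emph{anchor}. Number the components with $d$ bits, listing first those anchored on the left line and then the others, each group in order of anchor height.

The label $\bm z_Y$ of a cell $Y$ consists of the number of its atom, its vertical rank in that atom, and, for each of the $d+1$ prefixes of the atom number, the number of the component of that strip containing $Y$. Written with entries $\pm1$, the labels are distinct vectors of length $n_b=d(d+3)$.

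\emph{Representation.} Introduce $\lambda_{Y,\bm v}\in[0,1]$ for every cell $Y$ and every vertex $\bm v$ of $Y$, and impose
\[
\x=\sum\lambda_{Y,\bm v}\bm v,\quad
\sum\lambda_{Y,\bm v}=1,\quad
\sum\lambda_{Y,\bm v}\bm z_Y=\bxi^b.
\]
With $\bm\lambda=(\bm1+\bxi^c)/2$, this is a hybrid zonotope with at most $2^{d+2}$ continuous generators. Fixing a binary factor forces $\lambda_{Y,\bm v}=0$ for all cells whose labels disagree with it. Hence, if some binary factors are fixed and the others are relaxed, the resulting set is exactly the convex hull of the cells with consistent labels. Fixing all of them shows that the hybrid zonotope equals $\Rc_T$.

\emph{Tree.} Branch on the bits of the atom number, most significant first. Stop when the block is empty, has a single atom, or has no vertex of $\Oc$ in its strip. A real number belongs to at most three atoms. So at most $3k$ blocks are split on each level, and there are $O(kd)$ stopping blocks. If a stopping block is empty or its strip misses $\Oc$, it is a leaf. Two cases remain.

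Suppose first that the strip contains no vertex of $\Oc$. Within the strip, $\Oc$ is then the region between the graphs of two affine functions over all of $J$. The rest of the strip consists of two disjoint, relatively open convex sets, one above and one below. Each component lies in the same one as its anchor. Its side therefore changes at most three times along the numbering of the components.

Suppose next that the block is a single atom. The part of $\Oc$ in the strip is convex and misses each cell, and each cell spans the strip. So this part lies strictly above or strictly below each cell. The cells below it form an initial segment of the vertical order. They lie on or below the top edge of the highest one among them, so their convex hull misses $\Oc$. The same argument applies to the cells above it.

In both cases, the cells of the block form two classes, each with convex hull disjoint from $\Oc$. The class of a cell is determined by one $d$-bit number in its label, and it changes at most three times as that number increases. Branch on the bits of that number, most significant first, until all consistent cells are in one class. At most three nodes are split on each level. Each stopping block thus contributes $O(d)$ leaves, for a total of $O(kd^2)$.
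\end{proof}

\begin{remark}
Theorem~\ref{thm:planar} applies to the double integrator with any ReLU controller. It bounds the number of linear programs and not their size, which is exponential. For a fixed planar system and unsafe segments it gives $s,L=O(T^2)$. So \eqref{eq:tradeoff} fails for every planar system with a convex polygonal initial set.
\end{remark}

\section{Conclusion}\label{sec:concl}

This paper studied how far a better hybrid zonotope can reduce the branching needed for safety verification, when the representation and the branching variables are fixed before the unsafe set. In the plane, with convex polygonal initial and unsafe sets and no limit on continuous generators, polynomially many binary generators give polynomial-size trees. In dimension three, a single neuron forces $2^{\Omega(T/\log T)}$ leaves for any polynomial number of branching variables, even with exact convex hulls at all nodes. Avoiding this worst case requires reasoning outside Definition~\ref{def:tree}, such as cuts or branching directions derived from the unsafe set. Whether the factor $\log(2s)$ in \eqref{eq:tradeoff} can be removed for polynomial $s$ remains open.

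\end{document}
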